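# A Message Passing Barrier for Trained Compound Gaussian Networks of Growing Depth under Gaussian Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Compound Gaussian least squares (CG-LS) and its unrolled network (CG-Net) alternate nonlinear updates with Tikhonov solves. This paper bounds the accuracy that such methods can reach. The sensing matrix is $m\times n$ with independent Gaussian entries, and $m$ is proportional to $n$. The prior has bounded energy and obeys a law of large numbers for information, as standard compound Gaussian tree priors do. A network may use $K$ Tikhonov solves with adaptive diagonal or banded weights, $J$ matrix-vector products, arbitrary maps in between, and $P$ bits trained on the realized matrix. Data and solves have $b\ge\log_2 n$ bits of range and precision, with round-off modeled as Gaussian noise.

We prove that if $(K^2b^5+Jb)(P+n)=o(n^2)$, then the error is asymptotically at least a value given by the state evolution of approximate message passing (AMP). AMP attains this value for priors with i.i.d. blocks, at all but countably many sampling ratios. For $b=O(\log n)$, and up to logarithms, the bound covers $n$ products, $n^{1/2}$ iterations of gradient CG-LS, and $n^{1/3}$ blocks of a trained CG-Net. Finally, for every constant factor we give a sparse prior and cost parameters for which coming within that factor of the minimum CG-LS cost recovers the signal, yet no such network does so.

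**Index Terms**—Inverse problems, algorithm unrolling, compressive sensing, message passing, lower bounds.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $\mathbf v$, $A$ | Vectors are boldface and matrices are uppercase. |
| $\odot$, $D\{\mathbf v\}$ | Hadamard product, and the diagonal matrix built from $\mathbf v$. |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$ | Euclidean or operator norm, and Frobenius norm. |
| $\mathrm{proj}_{\mathcal V}$ | Orthogonal projection onto the subspace $\mathcal V$. |
| w.h.p. | With probability tending to one as $n\to\infty$. |

## I. Introduction

Algorithm unrolling turns an iterative reconstruction method into a trainable network [3]. Lyons, Raj, and Cheney [1] applied it to the cost function

$$F(\mathbf u,\mathbf z)=\|\mathbf y-A(\mathbf z\odot\mathbf u)\|^2+\lambda\|\mathbf u\|^2+\mu\|\ln\mathbf z\|^2. \tag{1}$$

Their algorithm, CG-LS, alternates descent steps in $\mathbf z$ with a Tikhonov solve for $\mathbf u$. Their network, CG-Net, learns $O(n)$ parameters per block for a fixed $A$. They prove convergence to stationary points and leave global minimization open in general. They also propose deeper networks and learned nonlinearities as routes to better accuracy. Later work bounds the generalization error [2], but does not say how small the reconstruction error can be.

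We study this question in the compressive sensing model

$$\mathbf y=A\mathbf c+\boldsymbol\nu,\qquad A_{ij}\overset{\text{iid}}{\sim}\mathcal N(0,1/m),\qquad \boldsymbol\nu\sim\mathcal N(\mathbf 0,\sigma_n^2I). \tag{2}$$

Here $A$, $\mathbf c$, and $\boldsymbol\nu$ are independent, $m/n\to\delta\in(0,\infty)$, and $\sigma_n\to\sigma\ge0$. The model includes a Gaussian sensing matrix combined with any orthogonal dictionary.

The benchmark for (2) is AMP [5]–[7]. In a range of sampling ratios called the hard phase, AMP is far worse than the Bayes estimator [8]. A central question is which algorithms share this limitation. Two lines of work bear on it.

First, Celentano, Montanari, and Wu [9] proved that AMP is optimal among first order methods with a *fixed* number of iterations. Montanari and Wu [10] extended this to nonseparable updates. These are the closest earlier results. Related work treats convex penalties [11], or follows AMP itself over a growing number of iterations [12], [13]. None of these results covers arbitrary methods of polynomial depth, or ill-conditioned solves with adaptive weights.

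Second, query lower bounds handle many matrix-vector products, for eigenvector problems [14] and linear systems [15], [16]. They also show why Tikhonov layers are difficult to analyze. A single ill-conditioned solve can be worth $\Omega(n)$ products [15], which is comparable to reading the whole matrix.

### A. Contributions

For the model (2), and the priors and finite-precision networks defined below, we:

1. Prove the AMP lower bound for $o(n/b)$ arbitrary adaptive products. This range is optimal up to the factor $b$.
2. Extend the bound to nearly $\sqrt n$ Tikhonov solves with polynomially large condition numbers. The main tool replaces a solve by a few products and a short hint.
3. Allow training on the realized matrix, with an explicit tradeoff between depth and trained bits.
4. Show that, for suitable sparse priors and parameters, these networks cannot minimize (1) within a prescribed constant factor.

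No complexity conjecture is used. Several ideas are borrowed. Gaussian conditioning comes from [6], [17], the reduction to Gaussian denoising at fixed depth from [10], and likelihood ratios for query bounds from [14]. Removing trained advice by running many instances is a standard device in time-space tradeoffs [18].

### B. Compound Gaussian Prior

A compound Gaussian (CG) signal is $\mathbf c=\mathbf z\odot\mathbf u$, where $\mathbf u$ is Gaussian and $\mathbf z\ge\mathbf 0$ is independent of it. In image models, $\mathbf z=h(\boldsymbol\chi)$ for a Gaussian tree process $\boldsymbol\chi$ [4].

We need only two properties of the prior. For $\gamma>0$, let $\mathbf w=\sqrt\gamma\,\mathbf c+\mathbf g$ with independent $\mathbf g\sim\mathcal N(\mathbf 0,I)$. Define the information density $\imath_\gamma=\ln[p(\mathbf w\mid\mathbf c)/p(\mathbf w)]$. A sequence of priors is **regular** if:

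- **(R1)** $\|\mathbf c\|^2\le Bn$ w.h.p., for some constant $B$.
- **(R2)** There is a concave function $\mathcal I$ with $\imath_\gamma/n\to\mathcal I(\gamma)$ in probability for every $\gamma>0$.

Proposition 7 in Appendix F verifies regularity for i.i.d. blocks of finite variance and for CG quadtrees of growing depth.

Set $\operatorname{mmse}(\gamma)=2\mathcal I'(\gamma+)$. This function is nonincreasing and right continuous. For i.i.d. blocks it is the optimal denoising error per coordinate [19]. Define

$$\mathsf T(e)=\operatorname{mmse}\!\left(\frac1{\sigma^2+e/\delta}\right),\qquad e_*=\sup\{e>0:\mathsf T(e)>e\}, \tag{3}$$

with $e_*=0$ if the set is empty.

### C. Unrolled Networks with Tikhonov Layers

Fix an integer precision $b=b_n\ge\log_2n$ and assume $\sigma_n\ge2^{-b}$. Thus $\sigma=0$ includes data that are noiseless apart from round-off.

A **$(K,J,P)$-network**, with $J\ge1$, consists of measurable maps fixed before $A$ is drawn, together with a trained string $\Theta\in\{0,1\}^P$. The maps may be randomized and may take unlimited time. The string may depend on $A$ and on training data in any way. We require only that $(A,\Theta)$ be independent of the test pair $(\mathbf c,\boldsymbol\nu)$ and of the randomness used at test time.

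Given $\mathbf y$ and $\Theta$, the network adaptively calls the following layers and outputs $\widehat{\mathbf c}$.

- **At most $J$ product layers.** Each returns $A\mathbf p$ or $A^T\mathbf r$ exactly, for a chosen vector.
- **At most $K$ Tikhonov layers.** Each returns the solution of
$$\begin{bmatrix}Q&-A^T\\A&\lambda I\end{bmatrix}\begin{bmatrix}\mathbf x\\\mathbf r\end{bmatrix}=\mathbf h, \tag{4}$$
plus independent $\mathcal N(\mathbf 0,4^{-b}I)$ round-off.

In (4), the network chooses $\mathbf h$ with entries in $[-2^b,2^b]$. It chooses $(Q,\lambda)$ from a fixed list of $2^{O(bn)}$ pairs. Each $Q$ is symmetric, and its eigenvalues and $\lambda$ lie in $[2^{-b},2^b]$. Within this range, the list can hold all diagonal or fixed-bandwidth matrices with $O(b)$-bit entries, and their inverses.

Taking $Q=D\{\mathbf z\}^{-2}$ and $\mathbf h=(\mathbf 0,\mathbf y)$ gives $\mathbf x=\mathbf z\odot\mathbf u$, where $\mathbf u$ is the Tikhonov update in [1]. At this precision the model therefore contains gradient CG-LS, CG-Net, and iteratively reweighted least squares, with any learned scale update.

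## II. The Message Passing Barrier

**Theorem 1.** *Assume (2), a regular prior, and $\sigma_n\ge2^{-b}$. Consider any sequence of $(K,J,P)$-networks satisfying*

$$(K^2b^5+Jb)(P+n)=o(n^2). \tag{5}$$

*Then, for every $\varepsilon>0$,*

$$\frac1n\|\widehat{\mathbf c}-\mathbf c\|^2\ge e_*-\varepsilon\qquad\text{w.h.p.}$$

The proof is in Appendix D. It combines the results of the next two subsections.

The bound is generically attained for nondegenerate priors with i.i.d. blocks. We use the state evolution theorem [6], [7]: for AMP with Lipschitz block denoisers, the normalized squared error at each fixed iteration $t+1$ converges in probability to $e_{t+1}$, the denoiser's error in Gaussian noise of variance $\sigma^2+e_t/\delta$. Approximate the posterior means by Lipschitz maps. Then finitely many products bring the error arbitrarily close to $e_{\rm AMP}$, the largest fixed point of $\mathsf T$.

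For these priors $\operatorname{mmse}$ is strictly decreasing, so

$$e_{\rm AMP}(\delta')\le e_*(\delta)\le e_{\rm AMP}(\delta)\qquad(\delta'>\delta).$$

Hence $e_*=e_{\rm AMP}$ except at the countably many jumps of the monotone function $e_{\rm AMP}(\cdot)$.

### A. Product Layers

A fixed-depth analysis cannot simply be iterated, since its errors may accumulate. We instead use an exact identity for the signal-to-noise ratio contributed by each product. These contributions telescope, which leads to an exponential bound.

**Proposition 2.** *Assume (2), $\sigma_n\ge2^{-b}$, and a regular prior with $\|\mathbf c\|^2\le Bn$ surely. Let $e>0$ satisfy $\mathsf T(e)>e$, and let $Nb=o(n)$ with $N\ge1$. There are $\kappa>0$ and sets $\mathcal G_n$, containing $\mathbf c$ w.h.p., for which the following holds for all large $n$.*

*Consider any algorithm whose only access to $A$ is through $\mathbf y$ and at most $N$ products. Some products may precede the arrival of $\mathbf y$. Call a run successful if*

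$$\mathbf c\in\mathcal G_n,\qquad\|\mathbf y\|\le n,\qquad\|\widehat{\mathbf c}-\mathbf c\|^2\le en.$$

*Conditionally on the history before $\mathbf y$ arrives, the success probability is at most $\exp(-\kappa n)$.*

Appendix A contains the proof. The exponential rate permits a union bound over $o(n)$ bits of arbitrary side information, even information that depends on $\mathbf c$.

### B. Tikhonov Layers

The next lemma controls the nearly singular directions of (4). Its tail bound is strong enough to cover every admissible weight matrix at once.

**Lemma 3.** *Let $A$ be as in (2), and fix $\tau>0$, $Q\succeq\tau I$, and $\lambda\ge\tau$. Define*

$$X=(Q+\lambda^{-1}A^TA)^{-1},\qquad Y=(\lambda I+AQ^{-1}A^T)^{-1},$$

*and set $d_X=\tau\operatorname{tr}X$ and $d_Y=\tau\operatorname{tr}Y$. Then*

$$\mathbb E\exp(d_Xd_Y/16)\le\exp(m/8+\tau^2m^2/4).$$

The proof, in Appendix B, uses a Gaussian change of variables of the kind studied in [20].

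**Proposition 4.** *Let $\sqrt{b/n}\le\tau\le1$. There is a randomized procedure that makes $O(b^2/\tau)$ products and reads a hint of $O(b^2\tau n)$ bits, with the following property. W.h.p. over $A$, for every admissible system (4), with probability at least $1-1/n$ over the procedure's random numbers, some hint makes it return the solution within distance $2^{-b}/n$.*

Appendix C gives the procedure. It is a proximal point iteration [21] in which the hint supplies a compressed description of the current error. The hint need not be computable by the network, since the lower bound holds simultaneously for all hints.

## III. Minimizers of the CG-LS Cost

The obstruction in Theorem 1 can persist even when (1) is an excellent reconstruction criterion. Let the true scales be independent Bernoulli$(\rho)$ variables, and let the Gaussian factor be standard.

**Theorem 5.** *Fix $\alpha\ge1$ and $\varepsilon\in(0,1/2)$. There are positive constants $\rho,\delta,\lambda,\mu$, with $\rho<\delta<1$, for which the following hold under this prior and (2), with $2^{-b}\le\sigma_n\to0$.*

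1. *W.h.p., every pair with $F(\mathbf u,\mathbf z)\le\alpha\inf F$ satisfies $\|\mathbf z\odot\mathbf u-\mathbf c\|^2\le\varepsilon\|\mathbf c\|^2$.*
2. *Every sequence of networks obeying (5) satisfies $\|\widehat{\mathbf c}-\mathbf c\|^2\ge(1-\varepsilon)\|\mathbf c\|^2$ w.h.p.*

*In particular, a pair $(\mathbf u,\mathbf z)$ produced by such a network has cost greater than $\alpha\inf F$ w.h.p.*

The proof is in Appendix E. The failure occurs for typical Gaussian matrices and typical signals. Within the budget (5), no initialization, continuation schedule, or learned nonlinearity removes it.

## IV. Depth and Parameter Requirements

Table I lists special cases of (5).

**TABLE I.** Depths covered by Theorem 1.

| Method | Resources | Depth |
|---|---|---|
| First order methods | $K=0$, $P=O(n)$ | $J=o(n/b)$ |
| Gradient CG-LS, reweighted least squares | $J=O(K)$, $P=O(n)$ | $K=o(n^{1/2}/b^{5/2})$ |
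| CG-Net trained on $A$ | $J=O(K)$, $P=O(Knb)$ | $K=o(n^{1/3}/b^2)$ |

The first row is sharp up to the factor $b$. With $m$ products one can read $A$ and search exhaustively for a near-minimizer of (1). By Theorem 5, this beats the barrier. We do not know whether the exponents in the other two rows are sharp.

## V. Conclusion and Future Work

For Gaussian sensing and regular priors, the AMP barrier survives polynomial depth, ill-conditioned Tikhonov solves, and training on the matrix itself, within the budget (5). For priors with i.i.d. blocks and generic sampling ratios, this determines the best error of the whole network class.

The result is asymptotic and does not cover Radon measurements. It also excludes solves in exact arithmetic, and layers that return an eigendecomposition or the full diagonal of an inverse involving $A$. The main open question is whether the barrier extends from $\sqrt n$ to nearly $n$ unrestricted Tikhonov layers.

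## VI. Appendix

We use the standard fact that $\|A\|\le C_0$ w.h.p., for a constant $C_0=C_0(\delta)$.

### A. Proposition 2 Details

We begin with an exponential bound for denoising.

**Lemma 6.** *Let the prior be regular with $\|\mathbf c\|^2\le Bn$ surely, and let $0<e<\operatorname{mmse}(\gamma)$. There are $\kappa'>0$ and sets $\mathcal G_n$, containing $\mathbf c$ w.h.p., such that, for large $n$, every randomized estimator $\mathbf a$ based on $\mathbf w=\sqrt\gamma\,\mathbf c+\mathbf g$ satisfies*

$$\mathbb P\big(\mathbf c\in\mathcal G_n,\ \|\mathbf a-\mathbf c\|^2\le en\big)\le\exp(-\kappa'n).$$

*Proof.* Choose $s,\eta>0$ with $\mathcal I(\gamma+s)-\mathcal I(\gamma)>se/2+6\eta$. Let $\mathbf w'=\sqrt s\,\mathbf c+\mathbf g'$ with fresh standard Gaussian noise. By sufficiency, $(\mathbf w,\mathbf w')$ has information density $\imath_{\gamma+s}$.

Writing $\pi$ for the prior,

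$$\imath_\gamma=-\ln\int\exp\!\left(\sqrt\gamma\langle\mathbf g,\mathbf c'-\mathbf c\rangle-\frac\gamma2\|\mathbf c'-\mathbf c\|^2\right)\pi(d\mathbf c').$$

This is $2\sqrt{\gamma Bn}$-Lipschitz in $\mathbf g$. By Gaussian concentration, it is within $\eta n$ of its mean given $\mathbf c$, except with exponentially small probability. The same holds for $\imath_{\gamma+s}$.

Let $\mathcal G_n$ be the set on which these two conditional means are within $\eta n$ of $n\mathcal I(\gamma)$ and $n\mathcal I(\gamma+s)$. Concentration and (R2) give $\mathbf c\in\mathcal G_n$ w.h.p. On $\mathcal G_n$, except with exponentially small probability,

$$\imath_{\gamma+s}-\imath_\gamma>(se/2+2\eta)n. \tag{6}$$

Let $\varphi$ be the standard Gaussian density. Then

$$\imath_{\gamma+s}-\imath_\gamma=\frac s2\|\mathbf c-\mathbf a\|^2+\sqrt s\langle\mathbf g',\mathbf c-\mathbf a\rangle+\ln\frac{\varphi(\mathbf w'-\sqrt s\,\mathbf a)}{p(\mathbf w'\mid\mathbf w)}.$$

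When $\|\mathbf c-\mathbf a\|^2\le en$, the second term exceeds $\eta n$ with conditional probability at most $\exp(-\eta^2n/(2se))$. The exponential of the third term has mean one, so that term exceeds $\eta n$ with probability at most $\exp(-\eta n)$. Outside these events, $\|\mathbf c-\mathbf a\|^2\le en$ contradicts (6). ∎

*Proof of Proposition 2.* Fix the algorithm's random numbers and append the product $A\widehat{\mathbf c}$. By right continuity, choose

$$\gamma>(\sigma^2+e/\delta)^{-1},\qquad e<e'<\operatorname{mmse}(\gamma).$$

Take $\mathcal G_n$ and $\kappa'$ from Lemma 6, applied to $(\gamma,e')$.

**Step 1: conditional laws.** Maintain subspaces $\mathcal C\subset\mathbb R^n$ and $\mathcal R\subset\mathbb R^m$ on which $A$ and $A^T$, respectively, are known. Reveal extra products so that $A\mathcal C\subseteq\mathcal R$ between steps, and so that $\mathbf y\in\mathcal R$ after its arrival. Both dimensions are $O(N)$. By linearity, a new query may be taken to be a unit vector orthogonal to the relevant subspace.

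Condition on everything revealed before $\mathbf y$ arrives. This history is independent of $(\mathbf c,\boldsymbol\nu)$. Define

$$\mathbf c_\perp=\mathrm{proj}_{\mathcal C^\perp}\mathbf c,\qquad \bar{\mathbf c}=(\mathbf c_\perp,\sqrt m\,\sigma_n),\qquad E=\|\bar{\mathbf c}\|^2.$$

For a unit vector $\mathbf r\perp\mathcal R$, put

$$\boldsymbol\xi(\mathbf r)=\big(\sqrt m\,A^T\mathbf r,\ \langle\boldsymbol\nu,\mathbf r\rangle/\sigma_n\big)\in\mathcal C^\perp\times\mathbb R.$$

Then $\langle\boldsymbol\xi(\mathbf r),\bar{\mathbf c}\rangle=\sqrt m\langle\mathbf r,\mathbf y\rangle$.

Given $\mathbf c$ and the history, the vectors $\boldsymbol\xi(\mathbf r)$ along an orthonormal basis of $\mathcal R^\perp$ are independent standard Gaussians. Just before $\mathbf y$ arrives they live on $\mathcal C^\perp\times\mathbb R$. Between later steps they live on the orthogonal complement of $\bar{\mathbf c}$ in that space. This follows inductively from the three cases below, since each step conditions on linear functionals fixed by $\mathbf c$ and the history.

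Every step ends by revealing $\mathbf g=\sqrt m\,\mathrm{proj}_{\mathcal C^\perp}A^T\mathbf r$ for one unit vector $\mathbf r\perp\mathcal R$, and adding $\mathbf r$ to $\mathcal R$. With $\mathcal C$, $\mathbf c_\perp$, and $E$ at their updated values, its conditional law is

$$\mathbf g\sim\mathcal N\!\left(\theta\mathbf c_\perp,\ \mathrm{proj}_{\mathcal C^\perp}-\mathbf c_\perp\mathbf c_\perp^T/E\right). \tag{7}$$

We now compute $\theta$. Below, $S$ denotes a conditionally chi-square variable with at most $m$ degrees of freedom.

*Arrival of $\mathbf y$.* Reveal $\mathrm{proj}_{\mathcal R}\mathbf y$, and then $\mathbf v=\mathrm{proj}_{\mathcal R^\perp}\mathbf y$. The latter is a centered isotropic Gaussian with variance $E/m$. Take $\mathbf r=\mathbf v/\|\mathbf v\|$. The vector $\boldsymbol\xi(\mathbf r)$ is conditioned to have inner product $\sqrt m\|\mathbf v\|$ with $\bar{\mathbf c}$. This gives (7) with

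$$\theta=\sqrt m\|\mathbf v\|/E,\qquad\theta^2=S/E. \tag{8}$$

*A product $A^T\mathbf r$.* Here (7) holds with $\theta=0$.

*A product $A\mathbf p$.* Put $a=\langle\mathbf p,\mathbf c\rangle$. Adding $\mathbf p$ to $\mathcal C$ changes $E$ to $E'=E-a^2$. Reveal $\mathbf v=\mathrm{proj}_{\mathcal R^\perp}A\mathbf p$. It is a centered isotropic Gaussian with variance $(1-a^2/E)/m=E'/(mE)$. Again take $\mathbf r=\mathbf v/\|\mathbf v\|$.

Since $\langle\mathbf r,\mathbf y\rangle=0$, the part of $\boldsymbol\xi(\mathbf r)$ orthogonal to $\mathbf p$ has inner product $-a\sqrt m\|\mathbf v\|$ with the updated $\bar{\mathbf c}$. Thus (7) holds with

$$\theta=-\frac{a\sqrt m\|\mathbf v\|}{E'},\qquad \theta^2=S\left(\frac1{E'}-\frac1E\right). \tag{9}$$

**Step 2: telescoping.** Stop as soon as $\operatorname{dist}(\mathbf c,\mathcal C)^2\le en$, before answering the query that caused this. Stopping before $\mathbf y$ arrives is allowed. Every successful run stops.

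Fix a small $\eta>0$. Except with probability $O(N)\exp(-\Omega(\eta^2n))$, all the variables $S$ are at most $(1+\eta)m$. Then (8) and (9), summed over the answered steps, give

$$\sum\theta^2\le\frac{(1+\eta)m}{en+m\sigma_n^2}\le\gamma \tag{10}$$

for large $n$.

**Step 3: comparison of densities.** We bound each conditional density by a reference density from a small finite family.

- The density of $\mathrm{proj}_{\mathcal R}\mathbf y$ is at most $(2\pi\sigma_n^2)^{-\dim\mathcal R/2}$. On the ball of radius $n$, this is at most $2^{O(bN)}$ times the uniform density.
- For each $\mathbf v$, round its variance upward to a power of $1+1/m$. The true density is at most twice the resulting Gaussian density. Since $m4^{-b}\le E\le O(n)$, there are $2^{O(b)}$ possible rounded variances.
- For each $\mathbf g$, round $\theta$ toward zero to a multiple $\theta'$ of $1/n$. The reference law is $\mathcal N(\theta'\mathbf c_\perp,\mathrm{proj}_{\mathcal C^\perp})$. It differs from (7) only along $\mathbf c_\perp$. Completing the square bounds the density ratio by
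$$\sqrt{\frac E{m\sigma_n^2}}\exp\!\left(\frac{(\theta-\theta')^2E}2\right)\le2^{O(b)}.$$

Under (10), there are $2^{O(bN)}$ choices for the stopping index and all rounded parameters. Each fixed choice defines a reference experiment in which the revealed vectors are drawn successively from the reference laws. The algorithm's answers are functions of those vectors.

On the histories under consideration, the true joint density of $\mathbf c$ and the history is therefore at most $2^{O(bN)}$ times the sum of the reference joint densities.

**Step 4: reduction to denoising.** A reference experiment depends on $\mathbf c$ only through projections of observations $\theta'_t\mathbf c+\mathbf g'_t$, with independent standard Gaussian noises. The numbers $\theta'_t$ are fixed and $\sum_t(\theta'_t)^2\le\gamma$. By sufficiency, the experiment can be generated from the single observation $\mathbf w$ in Lemma 6 and independent randomness.

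Cover the ball of radius $\sqrt{Bn}$ in the final $\mathcal C$ by $2^{O(bN)}$ unit balls, and output a uniformly random center. If $\operatorname{dist}(\mathbf c,\mathcal C)^2\le en$, one center is within $\sqrt{en}+1\le\sqrt{e'n}$ of $\mathbf c$. By Lemma 6, the reference probability of this distance event together with $\mathbf c\in\mathcal G_n$ is at most $2^{O(bN)}\exp(-\kappa'n)$.

The true success probability is thus at most

$$2^{O(bN)}\exp(-\kappa'n)+O(N)\exp(-\Omega(\eta^2n)).$$

Since $bN=o(n)$, the claim follows. ∎

### B. Lemma 3 Details

*Proof.* Let $G$ be the matrix in (4), and put $Z=YAQ^{-1}$. Direct multiplication gives

$$\Pi:=\tau G^{-1}=\tau\begin{bmatrix}X&Z^T\\-Z&Y\end{bmatrix}.$$

The symmetric part of $G$ is at least $\tau I$. Therefore

$$\|\Pi\mathbf v\|^2\le\langle\mathbf v,\Pi\mathbf v\rangle\qquad\text{for all }\mathbf v. \tag{11}$$

In particular, $X$, $Y$, and $Z$ have operator norm at most $1/\tau$. Summing (11) over the coordinate vectors in each block gives

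$$\tau^2(\|X\|_F^2+\|Z\|_F^2)\le d_X,\qquad \tau^2(\|Y\|_F^2+\|Z\|_F^2)\le d_Y\le m. \tag{12}$$

The function $\phi(A)=\frac12\ln\det(\lambda I+AQ^{-1}A^T)$ has gradient $Z$. Its Hessian, as an operator on $\mathbb R^{m\times n}$, is

$$\mathcal H(U)=YUX-ZU^TZ.$$

The first term has trace $\operatorname{tr}X\operatorname{tr}Y$ and Hilbert–Schmidt norm $\|X\|_F\|Y\|_F$. The map $U\mapsto ZU^TZ$ has trace and Hilbert–Schmidt norm both equal to $\|Z\|_F^2$. With (12), we obtain

$$\|\tau^2\mathcal H\|\le2,\qquad \|\tau^2\mathcal H\|_{\rm HS}^2\le4d_Xd_Y,\qquad \operatorname{tr}(\tau^2\mathcal H)\ge d_Xd_Y-m.$$

Consider $T(A)=A+\tau^2Z/8$. It is the gradient of a smooth strongly convex function, so it is a diffeomorphism. Using $\ln(1+s)\ge s-s^2$ for $|s|\le1/4$,

$$\ln\det T'(A)\ge d_Xd_Y/16-m/8.$$

Also $\langle A,Z\rangle=m-\lambda\operatorname{tr}Y\le m$. Together with (12), this yields

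$$\frac m2\big(\|T(A)\|_F^2-\|A\|_F^2\big)\le\tau^2m^2/4.$$

Changing variables in the Gaussian density gives

$$1=\mathbb E\left[\det T'(A)\exp\!\left(-\frac m2\big(\|T(A)\|_F^2-\|A\|_F^2\big)\right)\right].$$

Substituting the last two bounds proves the lemma. ∎

### C. Proposition 4 Details

*Proof.* **Step 1: balancing the system.** Replacing $\mathbf r$ by $t\mathbf r$ and multiplying the first equation of (4) by $t$ changes $(Q,\lambda)$ to $(tQ,\lambda/t)$. Consider $t=2^j$ for integers $|j|\le3b$. Let $d_X(t)$ and $d_Y(t)$ be the quantities of Lemma 3 for

$$(tQ+\tau I,\ \lambda/t+\tau).$$

There are $2^{O(bn)}$ triples $(Q,\lambda,t)$, and $bn\le\tau^2n^2$. By Lemma 3, Markov's inequality, and a union bound, w.h.p. all triples satisfy

$$d_X(t)d_Y(t)\le d^2,\qquad d=C\tau n,$$

for a large constant $C$. Assume this event and $\|A\|\le C_0$.

At the largest $t$ we have $d_X\le1$, and at the smallest we have $d_Y\le1$. Doubling $t$ increases $d_Y$ by at most a factor of two, by the formula for $Y$.

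Choose the smallest $t$ with $d_X(t)\le d$. If it is not the first in the range, then $d_X(t/2)>d$, so $d_Y(t)\le2d_Y(t/2)\le2d$. In either case, $d_X(t)+d_Y(t)\le3d$. The hint specifies this $t$.

Write the scaled system as $G_0\mathbf v^*=\mathbf h_0$. Set $G=G_0+\tau I$ and $\Pi=\tau G^{-1}$. By (11),

$$\|\Pi\|\le1,\qquad\|\Pi\|_F^2\le\operatorname{tr}\Pi\le3d.$$

**Step 2: halving the error.** Suppose the current iterate $\mathbf v$ has error $\boldsymbol\Delta=\mathbf v^*-\mathbf v$ with $\|\boldsymbol\Delta\|\le R$, where $R$ is known. Draw $\ell=\lceil768d\rceil$ fresh uniform sign vectors $\mathbf s_i\in\{-1,1\}^{m+n}$. Define

$$\widehat{\boldsymbol\Delta}=\frac1\ell\sum_{i=1}^\ell\langle\mathbf s_i,\boldsymbol\Delta\rangle\mathbf s_i.$$

Each summand has mean $\boldsymbol\Delta$ and covariance at most $2R^2I$. Hence

$$\mathbb E\|\Pi(\widehat{\boldsymbol\Delta}-\boldsymbol\Delta)\|^2\le6dR^2/\ell\le R^2/128.$$

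The norm is at most $R/8$ with probability at least $1/2$. Draw $n$ independent batches. Except with probability $2^{-n}$, one of them has this property.

The hint names the first such batch and lists its $\ell$ inner products, rounded to multiples of $R/(8\sqrt{m+n})$. This takes $O(\ell\log n)$ bits and changes $\widehat{\boldsymbol\Delta}$ by at most $R/8$. Using the rounded vector, set

$$\mathbf v^+=G^{-1}\big(\mathbf h_0+\tau(\mathbf v+\widehat{\boldsymbol\Delta})\big).$$

Then $\mathbf v^+-\mathbf v^*=\Pi(\widehat{\boldsymbol\Delta}-\boldsymbol\Delta)$, which has norm at most $R/4$. Computing $\mathbf v^+$ within a further $R/4$ halves the error bound.

**Step 3: cost.** Start from $\mathbf v=\mathbf 0$. The symmetric part of $G_0$ is at least $2^{-4b}I$, so we may begin with $R=2^{O(b)}$. After $O(b)$ rounds the required accuracy is reached, even after undoing the scaling.

To apply $G^{-1}$, eliminate the first block. The remaining matrix is

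$$(\lambda/t+\tau)I+A(tQ+\tau I)^{-1}A^T.$$

It is positive definite, with known spectral bounds whose ratio is at most $1+C_0^2/\tau^2$. Chebyshev iteration reaches the needed relative accuracy $2^{-O(b)}$ with $O(b/\tau)$ products.

The totals are $O(b^2/\tau)$ products and $O(b^2\tau n)$ hint bits. We fix these counts in advance, so they hold for incorrect hints as well. The failure probability is $O(b)2^{-n}\le1/n$. ∎

### D. Theorem 1 Details

*Proof.* Assume $e_*>0$, and choose $e>0$ with $e>e_*-\varepsilon$ and $\mathsf T(e)>e$. Condition the test prior on the event in (R1). This changes the experiment by $o(1)$ in total variation. It changes $\ln p(\mathbf w)$ by a quantity tending to zero in probability, so it preserves (R2).

**Removing the solves.** Apply Proposition 4 with $\tau=\sqrt{b(P+n)}/n$. By (5), this value is admissible and $Kb^2\tau\to0$. Replace each Tikhonov layer by the hinted procedure, followed by the same Gaussian round-off.

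With correct hints, each replacement changes the conditional output law by $O(1/n)$ in total variation, for $A$ in the good event. Since $K=o(n)$, the joint law of $(\mathbf c,\mathbf y,\widehat{\mathbf c})$ changes by $o(1)$.

The resulting simulator uses $N_0=J+O(Kb^2/\tau)$ products and $H=O(Kb^2\tau n)$ hint bits. Since $b(P+n)=\tau^2n^2$,

$$H=o(n),\qquad N_0b(P+n)=o(n^2).$$

**Removing training and hints.** Let

$$M=\left\lceil\sqrt{\frac{P+n}{N_0b}}\right\rceil.$$

Then $MN_0b=o(n)$ and $P/M=o(n)$. Run the simulator on $M$ independent test instances with the same $A$ and fresh test randomness.

First fix arbitrary values for the trained string and all $M$ hint strings, without reference to $A$. From the viewpoint of one instance, the earlier runs are preliminary products. Their signals and noises are internal random numbers, and forming each earlier measurement costs one more product.

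Proposition 2 therefore applies with $N=M(N_0+1)$. Each run succeeds with conditional probability at most $\exp(-\kappa n)$, given the earlier runs. For fixed $\beta>0$, the probability of at least $\beta M$ successes is at most $2^M\exp(-\kappa\beta nM)$.

Now take a union bound over all strings. Let $V$ count the successes with the actual trained string and correct hints. Then

$$\mathbb P(V\ge\beta M)\le2^{P+MH+M}\exp(-\kappa\beta nM)\longrightarrow0.$$

The actual runs are identically distributed. Their common success probability is $\mathbb EV/M\le\beta+o(1)$, so it tends to zero. Finally, $\mathbf c\in\mathcal G_n$ and $\|\mathbf y\|\le n$ hold w.h.p. Hence $\|\widehat{\mathbf c}-\mathbf c\|^2>en$ w.h.p. ∎

### E. Theorem 5 Details

*Proof.* Set $\delta=20\alpha\rho$.

**The networks fail.** In the scalar channel $w=\sqrt\gamma\,c+g$, let $q(w)=\mathbb P(c\ne0\mid w)$. The posterior mean is $q(w)\sqrt\gamma\,w/(1+\gamma)$. Therefore

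$$1-\frac{\operatorname{mmse}(\gamma)}\rho=\mathbb E\left[q(w)\frac{\gamma w^2}{(1+\gamma)^2}\ \middle|\ c\ne0\right].$$

For fixed $\gamma$, this tends to zero as $\rho\to0$, by dominated convergence.

Take $e=(1-\varepsilon/2)\rho$. The ratio $\delta/e$ does not depend on $\rho$, so $\mathsf T(e)>e$ for small $\rho$. Fix such a $\rho$ with $\delta<1$. Theorem 1 and $\|\mathbf c\|^2/n\to\rho$ give the second assertion.

**The near-minimizers succeed.** We first show that, for some constant $s>0$, w.h.p.

$$\|A\mathbf v\|\ge(s/2)\|\mathbf v\|\quad\text{for all }\mathbf v\text{ with at most }m/2\text{ nonzero entries}. \tag{13}$$

For a fixed unit vector, $\mathbb P(\|A\mathbf v\|\le s)\le(2s)^m$. The sparse unit vectors have an $s/(2C_0)$-net of size at most $2^n(6C_0/s)^{m/2}$. For small $s$, a union bound and $\|A\|\le C_0$ give (13).

Let $\mu=L^{-3}$ and $\lambda=L^{-3}\exp(2L)$, for a constant $L\ge2$. Evaluate (1) at $z_i=\exp(L)$ and $u_i=c_i\exp(-L)$ on the support of $\mathbf c$, with $z_i=1$ and $u_i=0$ elsewhere. Since $\|\boldsymbol\nu\|^2/n\to0$, this gives $\inf F\le2\rho n/L$ w.h.p.

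Suppose $F(\mathbf u,\mathbf z)\le\alpha\inf F$. Put $\mathbf x=\mathbf z\odot\mathbf u$ and $\mathcal S=\{i:z_i>\exp(L/2)\}$. The three terms of (1) give

$$\|\mathbf y-A\mathbf x\|^2\le\frac{2\alpha\rho n}L,\qquad \|\mathbf x_{\mathcal S^c}\|^2\le2\alpha\rho nL^2\exp(-L),\qquad |\mathcal S|\le8\alpha\rho n.$$

W.h.p., $\mathbf x_{\mathcal S}-\mathbf c$ has at most $(8\alpha+3/2)\rho n<m/2$ nonzero entries. By (13),

$$\|\mathbf x-\mathbf c\|\le\|\mathbf x_{\mathcal S^c}\|+\frac2s\Big(\|\mathbf y-A\mathbf x\|+\|\boldsymbol\nu\|+C_0\|\mathbf x_{\mathcal S^c}\|\Big).$$

For a large enough constant $L$, this is at most $\sqrt\varepsilon\|\mathbf c\|$ w.h.p. ∎

### F. Regular Compound Gaussian Priors

**Proposition 7.** *The following priors are regular.*

1. *Priors with i.i.d. blocks of fixed size and finite second moment. These include i.i.d. CG wavelet trees of finite variance with a fixed number of scales.*
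2. *The prior $\mathbf c=h(\boldsymbol\chi)\odot\mathbf u$ on a complete quadtree of growing depth. Here $\mathbf u$ is standard Gaussian, the root of $\boldsymbol\chi$ is standard Gaussian, and $\chi_{\rm child}=a\chi_{\rm parent}+\sqrt{1-a^2}\,\zeta$ with independent standard Gaussian innovations. We assume $|a|<1$ and $\mathbb Eh(\chi_{\rm root})^2<\infty$.*

*Proof.* In the first case, $\|\mathbf c\|^2$ and $\imath_\gamma$ are sums of i.i.d. integrable terms. The limit $\mathcal I$ is the mutual information per coordinate. By the I-MMSE identity [19], its derivative is half the denoising error, which is nonincreasing. Hence $\mathcal I$ is concave.

In the second case, fix $k$ and cut all edges above the bottom $k$ levels. This removes $O(4^{-k}n)$ edges and isolates $O(4^{-k}n)$ nodes. Let $p_k(\mathbf w)$ be the density obtained by making the pieces independent while keeping their marginals.

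Each cut edge contributes $-\frac12\ln(1-a^2)$ to the relative entropy between the two laws of $\boldsymbol\chi$. Data processing gives

$$\mathbb E\,|\ln(p(\mathbf w)/p_k(\mathbf w))|\le O(4^{-k}n)+1.$$

Now $\ln[p(\mathbf w\mid\mathbf c)/p_k(\mathbf w)]$ is the sum of the information densities of the pieces. The isolated nodes contribute $O(4^{-k}n)$ in $L^1$. The subtree terms are identically distributed and integrable. Two subtrees become independent as the distance between their roots grows, and almost all pairs are far apart. Truncation and a variance bound show that their average converges in $L^1$.

Thus $\limsup_n\mathbb E|\imath_\gamma/n-\mathcal I_k(\gamma)|=O(4^{-k})$ for a concave function $\mathcal I_k$. Letting $k\to\infty$ proves (R2). The same averaging argument, applied to $c_i^2$, proves (R1). ∎
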